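# A short convergence proof for a hybrid derivative-free method with bounded Jacobians, and a counterexample without them

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Begiato, Custódio and Gomes-Ruggiero (preprint of April 2018) on H2P, a nonmonotone method for nonlinear equations that combines spectral residual steps with finite-difference Newton-GMRES steps. The theorem asserts that the residuals tend to zero when the Jacobian is Lipschitz continuous and has a bounded inverse around a level set.

As printed, this assertion is false. We give a smooth counterexample in three variables, valid for every line search memory $M\ge2$. We also give a short, self-contained proof of a corrected theorem. Under the original hypotheses, the method is well defined and either finds a zero or has a subsequence of residuals tending to zero. The whole sequence tends to zero if $M=1$ or if the Jacobians at the iterates are bounded, as happens when the level set is bounded. This boundedness is also necessary, provided that the Newton directions satisfy the inexact Newton condition or the difference increment is small.

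**Keywords:** Nonlinear equations; derivative-free methods; spectral residual; inexact Newton; nonmonotone line search; counterexample.

## 1 Introduction

Consider the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

where $F$ is continuously differentiable but its Jacobian $J$ cannot be evaluated. Norms are Euclidean, and $f(x)=\|F(x)\|^2$ is the merit function.

The method H2P of Begiato, Custódio and Gomes-Ruggiero [1] generates iterates $x_{k+1}=x_k+\lambda_kd_k$. It tries multiples of $F(x_k)$ first and turns to an inexact Newton direction if these fail. A trial step $\lambda d$ is accepted when

$$f(x_k+\lambda d)\le W_k+\zeta_k-\gamma\lambda^2f(x_k),\qquad W_k=\max_{0\le i\le\min\{k,M-1\}}f(x_{k-i}). \tag{2}$$

Here $M\ge1$, $\gamma\in(0,1)$, and the $\zeta_k$ are positive and summable. This test is due to La Cruz, Martínez and Raydan [8], building on Grippo, Lampariello and Lucidi [5] and on Li and Fukushima [9].

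The main result of [1], its Theorem 2, assumes Hypothesis 1 below together with

$$\zeta_k/f(x_k)\to0. \tag{3}$$

It asserts that H2P is well defined and that, unless it stops at a solution,

$$\lim_{k\to\infty}F(x_k)=0. \tag{4}$$

Our aim is a simpler proof. **The statement cannot be proved in its printed generality, because it is false for $M\ge2$.** We establish the following instead.

1. Under Hypothesis 1 alone, H2P is well defined, and every infinite run has $\liminf\|F(x_k)\|=0$. Moreover, (4) holds if $M=1$ or if $\{J(x_k)\}$ is bounded (Theorem 1). Condition (3) is not needed.
2. If the Newton directions satisfy the inexact Newton condition, as the algorithm in [1] prescribes, or if the difference increment is small, then (4) forces $\{J(x_k)\}$ to be bounded (Proposition 4.1). In that setting Theorem 1 proves (4) for every run in which it is true.
3. Hypothesis 1 and (3) do not imply (4), even with the rules for the spectral parameter and for $\zeta_k$ stated in the numerical section of [1] (Theorem 2).

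All statements about [1] refer to the preprint of April 16, 2018. We have not compared it with the later journal version [2].

The argument in [1] uses four auxiliary statements of its own and imports two estimates from Kelley [7] and Grippo and Sciandrone [6]. It then treats termination of the inner loop and the lower bound on the step lengths by two separate arguments by contradiction. Here one proposition, proved from Taylor's formula, gives both at once. Its ingredients are classical: finite-difference GMRES is viewed as a perturbed linear solve, as in Brown [4] and [7, Proposition 6.2.1], and the damped step is estimated as in [7, Lemma 8.2.1].

For the passage to the limit, the closest analysis we know is that of Birgin and Martínez [3, Lemmas 3.1 and 3.3], which extends [8]. They go from a subsequence of residuals to the whole sequence by inductions over the memory window, assuming uniform continuity along the iterates and steps of size $O(\|F(x_k)\|)$. We use the familiar device from [5, 8] of applying (2) to the step that produced $W_k$. We then observe that, if $W_k\not\to0$ and the Jacobians are bounded, this step must eventually be the first spectral trial. This removes both the inductions and the need to bound the accepted Newton steps.

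Section 2 contains the estimate for Newton directions. Section 3 states the algorithm and completes the convergence proof. Section 4 explains why the added assumption is needed, and Section 5 closes with some remarks.

## 2 Derivative-free Newton directions

The following assumptions are those of [1, Theorem 2], without (3).

**Hypothesis 1** *The numbers $\zeta_k>0$ have a finite sum $\zeta$. There are $r>0$ and an open convex set $\Omega$ containing the closed ball $\bar B(x,r)$ for every $x$ in*

$$\bar{\mathcal L}_0=\{x\in\mathbb R^n : f(x)\le f(x_0)+\zeta\}.$$

*On $\Omega$, the Jacobian is Lipschitz continuous with constant $L>0$ and is nonsingular, with $\|J^{-1}\|\le m$.*

Integrating $J$ along a segment gives

$$\|F(x+w)-F(x)-J(x)w\|\le\tfrac L2\|w\|^2\qquad(x\in\bar{\mathcal L}_0,\ \|w\|\le r). \tag{5}$$

We recall FDGMRES, the finite-difference form [7] of GMRES [10], started from zero and without restarts. Its inputs are a point $x$ with $F(x)\ne0$, an increment $h>0$ and a tolerance $\eta\in(0,1)$. Put $v_1=-F(x)/\|F(x)\|$, and for $\ell=1,2,\dots$ do the following.

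1. Set $z_\ell=(F(x+hv_\ell)-F(x))/h$, $V=[v_1\cdots v_\ell]$ and $Z=[z_1\cdots z_\ell]$. Choose $c$ minimizing $\|F(x)+Zc\|$.
2. If $\|F(x)+Zc\|\le\eta\|F(x)\|$ or $z_\ell\in\operatorname{range}V$, return $d=Vc$.
3. Otherwise obtain $v_{\ell+1}$ by orthonormalizing $z_\ell$ against $v_1,\dots,v_\ell$.

The procedure stops with $\ell\le n$.

The algorithm in [1] asks for a direction satisfying the inexact Newton condition

$$\|F(x)+J(x)d\|\le\eta\|F(x)\|, \tag{6}$$

whereas its analysis uses the output of FDGMRES. To cover both readings, we call $d$ an *$(h,\eta)$-direction at $x$* if it satisfies (6) or is returned by FDGMRES with these inputs.

Set $b=\sqrt{f(x_0)+\zeta}$ and

$$\varepsilon=\min\Big\{\frac14,\ r,\ \frac1{4\sqrt n\,Lm},\ \frac r{2mb},\ \frac1{8Lm^2b}\Big\}.$$

**Proposition 2.1** *Assume Hypothesis 1. Let $x\in\bar{\mathcal L}_0$ with $F(x)\ne0$, and let $d$ be an $(h,\eta)$-direction at $x$ with $h\le\varepsilon$. Then*

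$$\|J(x)d\|\le2\|F(x)\|. \tag{7}$$

*If also $\eta\le\varepsilon$, then $f(x+\lambda d)\le(1-\lambda^2)f(x)$ for every $\lambda\in(0,\varepsilon]$.*

**Proof** Write $F=F(x)$, $J=J(x)$ and $u=\|F\|\le b$. We first prove (7) together with

$$\|F+Jd\|\le(\eta+\tfrac14)u. \tag{8}$$

Both are immediate from (6), so let $d=Vc$ come from FDGMRES. By (5), each column of $E=Z-JV$ has norm at most $Lh/2$. Hence $\|E\|\le\sqrt n\,Lh/2\le1/(8m)$. As $V$ has orthonormal columns,

$$\|Zw\|\ge\|JVw\|-\|Ew\|\ge\|w\|/(2m)\qquad\text{for all }w\in\mathbb R^\ell.$$

If $z_\ell\in\operatorname{range}V$, the $\ell$ independent columns of $Z$ all lie in $\operatorname{range}V$. They then span this space, which contains $F$, so $F+Zc=0$. Thus $\|F+Zc\|\le\eta u$ under either stopping rule.

Since $-Zc$ is an orthogonal projection of $F$, we have $\|Zc\|\le u$. Therefore $\|c\|\le2mu$ and $\|Ec\|\le u/4$. The identity $Jd=Zc-Ec$ now gives (7) and (8).

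Let $\eta,\lambda\le\varepsilon$. By (7), $\|\lambda d\|\le2m\lambda u\le r$. Hence (5) and (8) give

$$\|F(x+\lambda d)\|\le(1-\lambda)u+\tfrac12\lambda u+2Lm^2\lambda^2u^2\le(1-\lambda/4)u.$$

Finally, $(1-\lambda/4)^2\le1-\lambda/4\le1-\lambda^2$. ∎

## 3 The two-phase hybrid algorithm

We restate Algorithm 4.2 of [1] with its two subroutines written out. The integer $N$ is called $NBL_{\max}$ there.

**Algorithm 3.1** ***H2P***

*Input parameters:* $x_0\in\mathbb R^n$; integers $M,N\ge1$; $\gamma,\mu,\sigma,\theta_1,\theta_2,\theta_3\in(0,1)$; $a\in(0,1]$; $0<\tau_{\min}<\tau_{\max}<1$; $0<\xi_{\min}<\xi_{\max}<1$; $0<\alpha_{\min}<\alpha_{\max}$; $\zeta_k>0$; $\eta_k\in(0,1)$.

For $k=0,1,\dots$, stop if $F(x_k)=0$. Otherwise, let $x_{k+1}=x_k+\lambda_kd_k$ be the first of the following trial points that satisfies (2).

1. *Spectral phase.* Choose $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$. In each of at most $N$ rounds, try the direction $-F(x_k)/\alpha_k$ and then $F(x_k)/\alpha_k$. Both step lengths start at $1$. Between rounds, each is multiplied by a factor in $[\tau_{\min},\tau_{\max}]$.
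2. *Newton phase.* Perform passes $p=0,1,\dots$ as follows.
   - (a) Compute a $(\theta_1^p\sigma,\theta_2^p\eta_k)$-direction at $x_k$ and try $\lambda=1$.
   - (b) Backtrack from $\lambda=a$. After each rejection, abandon the pass if $\lambda<\theta_3^p\mu a$. Otherwise multiply $\lambda$ by a factor in $[\xi_{\min},\xi_{\max}]$ and try again.

### 3.1 Convergence Analysis

**Theorem 1** *Under Hypothesis 1, every iteration of Algorithm 3.1 ends after finitely many trials, and the step lengths $\lambda_k$ are bounded away from zero. Either the algorithm stops at a zero of $F$, or it generates an infinite sequence with the following properties.*

*(a) $\min_{k-M\le j<k}\|F(x_j)\|\to0$. In particular $\liminf\|F(x_k)\|=0$, and $F(x_k)\to0$ if $M=1$.*

*(b) If $\{J(x_k)\}$ is bounded, for instance if $\bar{\mathcal L}_0$ is bounded, then $F(x_k)\to0$.*

**Proof** Every accepted step satisfies

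$$W_{k+1}\le\max\{W_k,f(x_{k+1})\}\le W_k+\zeta_k, \tag{9}$$

so all iterates lie in $\bar{\mathcal L}_0$.

Fix an integer $P$ with $\theta_1^P,\theta_2^P,\theta_3^P\le\varepsilon$. Abandoning pass $P$ would require rejecting some $\lambda<\varepsilon$. Proposition 2.1 excludes this, since $W_k\ge f(x_k)$ and $\gamma<1$. Each pass is finite because $\xi_{\max}<1$. Thus every iteration ends, with

$$\lambda_k\ge\lambda_*:=\min\{\tau_{\min}^{N-1},\ \xi_{\min}\theta_3^P\mu a\}>0.$$

Suppose the run is infinite. By (9), the nonnegative sequence $W_k+\sum_{i\ge k}\zeta_i$ is nonincreasing, so $W_k$ has a limit $W_*\ge0$. For $k\ge M$, choose $j=j(k)\in\{k-M,\dots,k-1\}$ with $f(x_{j+1})=W_k$. The test (2) at iteration $j$ gives

$$\gamma\lambda_*^2f(x_j)\le W_j+\zeta_j-W_k\longrightarrow0\qquad(k\to\infty). \tag{10}$$

This proves (a).

For (b), suppose that $\{J(x_k)\}$ is bounded and $W_*>0$. The first trial step at iteration $j=j(k)$ is $w_j=-F(x_j)/\alpha_j$, which tends to zero by (10). For large $k$, (5) therefore gives

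$$\|F(x_j+w_j)\|\le\|F(x_j)\|+\|J(x_j)\|\,\|w_j\|+\tfrac L2\|w_j\|^2\longrightarrow0.$$

The right-hand side of the test (2) for this trial tends to $W_*>0$, so the trial is accepted for all large $k$. Then $W_k=f(x_j+w_j)\to0$, a contradiction. Hence $f(x_k)\le W_k\to0$. ∎

**Remark 1** If $N=0$ is allowed, so that the spectral phase is skipped, the proof through (a) still applies, with $\lambda_*=\xi_{\min}\theta_3^P\mu a$. Suppose also that the accepted directions satisfy (7), as they do under (6) or when $\sigma\le\varepsilon$. Then (10) gives $J(x_j)d_j\to0$ and $d_j\to0$. By (5), $W_k=f(x_{j+1})\to0$. So (4) holds for this pure Newton method without any bound on $J$.

## 4 The role of bounded Jacobians

### 4.1 A converse

The next result is related to [3, Theorem 3.2], but does not assume a bounded level set.

**Proposition 4.1** *Assume Hypothesis 1, and consider an infinite run of Algorithm 3.1. Suppose that the accepted Newton directions satisfy (6), or that $\sigma\le\varepsilon$. Then the following are equivalent:*

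*(i) $\{J(x_k)\}$ is bounded;*

*(ii) $F(x_k)\to0$;*

*(iii) $\{x_k\}$ converges to a zero of $F$.*

**Proof** Theorem 1 shows that (i) implies (ii), and (iii) implies (i) by continuity.

Assume (ii). The accepted Newton directions satisfy (7), so

$$\|x_{k+1}-x_k\|\le\max\{1/\alpha_{\min},2m\}\,\|F(x_k)\|\to0.$$

Put $\delta=\min\{r,1/(mL)\}$. By (5) and $\|J^{-1}\|\le m$,

$$\|x_l-x_k\|\le\delta\quad\Longrightarrow\quad\|x_l-x_k\|\le2m\|F(x_l)-F(x_k)\|. \tag{11}$$

Choose $k_0$ so that $\|x_{k+1}-x_k\|\le\delta/2$ and $\|F(x_k)\|\le\delta/(8m)$ for all $k\ge k_0$. If $k\ge k_0$ and $x_k$ is within $\delta/2$ of $x_{k_0}$, then $x_{k+1}$ is within $\delta$ of $x_{k_0}$, and hence within $\delta/2$ by (11). By induction, all iterates from $k_0$ on lie in $\bar B(x_{k_0},\delta/2)$. Thus (11) applies to any two of them, and the sequence is Cauchy. Its limit is a zero of $F$. ∎

### 4.2 A counterexample

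The gap in [1] lies in its Proposition 3.2. From $W_*>0$, the proof infers that $f(x_k)$ is bounded away from zero for all large $k$. This follows only for infinitely many $k$, and (10) shows that it fails precisely at the indices where it is needed.

Large and small residuals may therefore alternate. To make H2P behave in this way, we use the complex exponential to create infinitely many zeros and let one entry of $J$ grow from each zero to the next.

**Theorem 2** *Let $M\ge2$, $N\ge1$, $\gamma\in(0,1)$ and $0<\alpha_{\min}\le\kappa\le1\le\alpha_{\max}$. In Algorithm 3.1, take*

$$\alpha_k=\begin{cases}1,&k\text{ even},\\ \kappa,&k\text{ odd},\end{cases}\qquad\quad\zeta_k=\frac{\min\{f(x_0),f(x_k)\}}{(k+1)^{1.1}}.$$

*There are a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^3$ and a point $x_0$ such that Hypothesis 1 and (3) hold and the run is infinite, but $\|F(x_{2k})\|\to1$ and $\|x_k\|\to\infty$.*

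**Proof** *The map.* Fix a smooth nondecreasing function $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\psi(\tau)=\tau+\sum_{i\ge1}\frac{\beta(\tau-i)}i,\qquad\varphi=\psi^{-1},\qquad g(y)=1+(\varphi(y)-1)\,\beta(\varphi(y)-1).$$

The sum is locally finite, and at each point at most one summand has nonzero derivatives. Hence $\psi'\ge1$, and $\psi',\psi''$ are bounded. It follows that $\varphi'$ is bounded below by a positive constant, that $g\ge1$ is nondecreasing, and that $\varphi$, $g$ and $1/g$ have bounded first and second derivatives. For integers $j\ge2$, the points $y_j=\psi(j)$ satisfy

$$y_{j+1}-y_j=1+1/j,\qquad\varphi(y_j)=g(y_j)=j.$$

With a constant $K\ge16$ to be fixed below, set

$$F(s,y,t)=\begin{pmatrix}K\big(e^s\cos2\pi\varphi(y)-1\big)\\[2pt]-(1+g(y))\,t\\[2pt]Ke^s\sin2\pi\varphi(y)+\kappa/g(y)-(1-\kappa)t\end{pmatrix}.$$

*The iterates.* For $j\ge3$, let $p_j=(0,y_j,0)$ and $q_j=(0,y_j,-1/j)$. Then

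$$F(p_j)=(0,\,0,\,\kappa/j),\qquad F(q_j)=(0,\,1+1/j,\,1/j).$$

Consequently

$$q_j=p_j-F(p_j)/\kappa,\qquad p_{j+1}=q_j+F(q_j),\qquad f(q_j)=1+\frac2j+\frac2{j^2}\in(1,2).$$

Choose $j_0\ge3$ with $(j_0+1)^{-2}\le1-\gamma$, and start at $x_0=q_{j_0}$. We show by induction that the run is

$$q_{j_0},\ p_{j_0+1},\ q_{j_0+1},\ p_{j_0+2},\ \dots$$

At $x_k=q_j$ we have $\alpha_k=1$ and $W_k+\zeta_k<4$. The first trial point is

$$q_j-F(q_j)=(0,\ y_j-1-1/j,\ -2/j).$$

Its second coordinate exceeds $y_{j-1}$, so there $1+g\ge j$ and $F_2\ge2$. Thus $f\ge4$, and the point is rejected. The second trial point is $p_{j+1}$. It is accepted because

$$f(p_{j+1})\le1-\gamma\le(1-\gamma)f(q_j)\le W_k-\gamma f(q_j).$$

At $x_k=p_{j+1}$ we have $\alpha_k=\kappa$, and $W_k\ge f(q_j)$ because $M\ge2$. The first trial point is $q_{j+1}$. It is accepted because

$$f(q_j)-f(q_{j+1})\ge\frac2{j(j+1)}\ge\gamma f(p_{j+1}).$$

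This completes the induction. Hence $\|F(x_{2k})\|\to1$ and $\|x_k\|\to\infty$.

*The hypotheses.* Condition (3) is immediate from the choice of $\zeta_k$. Also $\zeta\le2\sum_{k\ge1}k^{-1.1}\le22$, so $\|F\|<5$ on $\bar{\mathcal L}_0$. On that set, the second component of $F$ gives $|t|<3$, and the other two then give

$$K\,\big|e^{s+2\pi\mathrm i\varphi(y)}-1\big|\le\|F\|+|\kappa/g-(1-\kappa)t|\le8.$$

Thus $|e^s-1|\le1/2$ and $|s|<1$. We may therefore take $r=1$ and

$$\Omega=\{(s,y,t):|s|<2,\ |t|<4\}.$$

All second derivatives of $F$ are bounded on this open convex set, so $J$ is Lipschitz continuous there.

It remains to bound $J^{-1}$. For $w=(w_1,w_2,w_3)$,

$$\begin{aligned}(Jw)_1+\mathrm i(Jw)_3&=Ke^{s+2\pi\mathrm i\varphi}\,(w_1+2\pi\mathrm i\varphi'w_2)+\mathrm i\big(\kappa(1/g)'w_2-(1-\kappa)w_3\big),\\(Jw)_2&=-g'\,t\,w_2-(1+g)w_3.\end{aligned}$$

Write $\hat w=(w_1,w_2)$. These identities give constants $c_0>0$ and $C\ge1$, independent of $K$, such that throughout $\Omega$

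$$c_0K\|\hat w\|\le\|Jw\|+C\|w\|,\qquad\|w\|\le\|Jw\|+C\|\hat w\|.$$

Fix $K\ge\max\{16,\,2C^2/c_0\}$. Substituting the first inequality into the second gives $\|w\|\le\frac32\|Jw\|+\frac12\|w\|$. So $J$ is nonsingular on $\Omega$, with $\|J^{-1}\|\le3$. ∎

**Remark 2** For $\kappa=10^{-5}$, the values $\alpha_k$ in Theorem 2 are exactly those given by the rule stated in [1, Section 5]. That rule sets $\alpha_0=1$ and afterwards uses the quotient

$$\frac{(x_k-x_{k-1})^\top(F(x_k)-F(x_{k-1}))}{\|x_k-x_{k-1}\|^2}$$

whenever it lies in $[10^{-10},10^{10}]$. Otherwise it takes $\alpha_k=1$ if $\|F(x_k)\|>1$, and $\alpha_k=10^{-5}$ if $\|F(x_k)\|<10^{-5}$.

In our run, the numerator is $-(1-\kappa)/j^2$ on arrival at $q_j$, and $\kappa/(j(j+1))-f(q_j)$ on arrival at $p_{j+1}$. Both are negative, so the rule returns $1$ and $\kappa$, respectively. Our sequence $\zeta_k$ is also the one used in [1].

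## 5 Final remarks

The convergence proof consists of Proposition 2.1 and Theorem 1, and it uses no external result beyond Taylor's formula and elementary linear algebra. It recovers the assertions of [1, Theorem 2] without condition (3), except that the full limit (4) requires bounded Jacobians at the iterates when $M\ge2$. Theorem 2 shows that this assumption cannot simply be omitted. It also shows that, under the original hypotheses, the iterates need not have an accumulation point.

The correction does not affect termination by a residual test. By Theorem 1(a), any positive tolerance on $\|F(x_k)\|$ is met after finitely many iterations under Hypothesis 1 alone. We have not treated restarted GMRES or the three-phase algorithm of [1].

## References

[1] R. G. Begiato, A. L. Custódio & M. A. Gomes-Ruggiero, *A global hybrid derivative-free method for large-scale systems of nonlinear equations*, preprint, April 16, 2018.

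[2] R. G. Begiato, A. L. Custódio & M. A. Gomes-Ruggiero, *A global hybrid derivative-free method for high-dimensional systems of nonlinear equations*, Computational Optimization and Applications, 75, 2020.

[3] E. G. Birgin & J. M. Martínez, *Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations*, arXiv:2012.13251, revision of July 2021.

[4] P. N. Brown, *A local convergence theory for combined inexact-Newton/finite-difference projection methods*, SIAM J. Numer. Anal., 24, pp. 407-434, 1987.

[5] L. Grippo, F. Lampariello & S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23, pp. 707-716, 1986.

[6] L. Grippo & M. Sciandrone, *Nonmonotone globalization of the finite-difference Newton-GMRES method for nonlinear equations*, Optimization Methods and Software, 25, pp. 971-999, 2010.

[7] C. T. Kelley, *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia, 1995.

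[8] W. La Cruz, J. M. Martínez & M. Raydan, *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*, Mathematics of Computation, 75, pp. 1429-1448, 2006.

[9] D. H. Li & M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optimization Methods and Software, 13, pp. 181-201, 2000.

[10] Y. Saad & M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7, pp. 856-869, 1986.
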